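# Project, Forget and Double: Exact Optimization over Integral Polytopes from Low-Precision Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Many combinatorial problems are linear programs over a 0/1 polytope with exponentially many constraints, all of which have small coefficients. We show that such problems can be solved exactly with oracles of low precision.

Our starting point is the Project and Forget method of Sonthalia and Gilbert. We prove that, with a sorted sweep, it has a global linear rate governed by the smallest positive slack of a vertex. With a doubling step, it solves these linear programs in polynomial time, even if the separation oracle misses every violation below an inverse polynomial. The same geometry gives our main result. If the facets of a 0/1 polytope in $\mathbb R^d$ have coefficients of size at most $\Delta$, then optimizing arbitrary weights reduces, in strongly polynomial time, to optimizing integer weights of size at most $50d^3\Delta$. This threshold is tight up to a factor polynomial in $d$. In particular, when $\Delta$ is polynomial, every pseudo-polynomial algorithm yields a strongly polynomial one. Finally, we show that Project and Forget solves metric nearness in polynomial time on planar graphs, but not on complete graphs.

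## 1 Introduction

Matchings, arborescences and stable sets in perfect graphs are the vertices of polytopes with two features in common. There can be exponentially many facets, and each facet has small integer coefficients. The metric cone of a planar graph is of the same kind.

Sonthalia and Gilbert (2020) proposed Project and Forget as a general method for highly constrained problems. Their rate of convergence is asymptotic. It does not say on which problems the method takes polynomial time, or how precise its oracle must be. We address both questions. The second leads to a statement that does not mention projections: on these polytopes, large weights are no harder than small ones.

Projection methods go back to Hildreth (1957) and Bregman (1967). Their linear rates depend on Hoffman-type constants (Iusem and De Pierro, 1990), and the related relaxation method can take exponential time (Goffin, 1982). Polynomial bounds for such first order methods are known for totally unimodular matrices (Maurras et al., 1981) and for matrices of small circuit imbalance (Cole et al., 2023). Circuit imbalance, however, can be exponential for 0/1 matrices. In the oracle model, the method of Dadush et al. (2020) needs no such assumption, but its bound is polynomial in $1/\varepsilon$ instead of $\log(1/\varepsilon)$.

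The ellipsoid method solves all of these problems in polynomial time (Grötschel et al., 1988), and Frank and Tardos (1987) made it strongly polynomial by shortening the weights to $O(d^3)$ bits. Dadush et al. (2022) obtain exact solutions without Diophantine approximation. These reductions use oracles that are exact or exponentially precise. An algorithm that only handles weights of $O(\log d)$ bits cannot be plugged into them.

Scaling (Edmonds and Karp, 1972; Gabow, 1985) reduces large weights to small ones for network problems, using their particular dual structure. The general version of Schulz et al. (1995) passes large weights to an augmentation oracle. The method of Tardos (1986) rounds the weights to a size set by the subdeterminants of an explicit matrix.

Lastly, cutting plane methods are usually analyzed one problem at a time, as Chandrasekaran et al. (2016) did for perfect matchings. Sonthalia and Gilbert cite this as a reason to look for a more general method.

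In this paper, we use one geometric fact. If every slack at a vertex is either zero or not too small, then constraints that are nearly tight at a nearly feasible point are exactly tight on a common face. A low-precision computation can therefore certify exact complementary slackness.

The closest earlier ideas come from the analysis of Frank–Wolfe methods. Our parameter is the vertex–facet distance of Garber and Hazan (2016) and Beck and Shtern (2017), and Lemma 1 is a variant of their arguments. We count drop steps as in Lacoste-Julien and Jaggi (2015). Those works study primal methods that are given linear optimization over the polytope, which is the problem we set out to solve.

Our contributions are the following.

1. We reduce arbitrary weights to weights of size $50d^3\Delta$ on every 0/1 polytope with facet coefficients of size at most $\Delta$ (Theorem 4). The reduction never sees a facet. The linear dependence on $\Delta$ is necessary up to a logarithmic factor (Proposition 2).
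2. We give a variant of Project and Forget that solves linear programs over these polytopes exactly, in time polynomial in $d$, $\Delta$ and the length of the weights (Theorem 2). It solves no linear systems and needs only a coarse separation oracle.
3. We prove a global linear rate for strongly convex objectives that is independent of the number of constraints (Theorem 1). Its dependence on the smallest vertex slack is necessary, up to a polynomial, for every polytope (Proposition 1).
4. For metric nearness, we prove a polynomial bound on graphs with no $K_5$ minor (Corollary 1) and a lower bound of $2^{\Omega(n^{1/4})}$ iterations on $K_n$ (Theorem 3).

## 2 Preliminaries

### 2.1 Slack Gaps

Let $P=\{x\in\mathbb R^d:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\}$ be nonempty, with $\|a_i\|=1$. Norms are Euclidean unless marked otherwise. The *slack* of constraint $i$ is $s_i(x)=b_i-\langle a_i,x\rangle$. We write $\operatorname{viol}(x)=\max\{0,\max_i(-s_i(x))\}$.

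**Definition 1.** Let $0<\delta\le D$. We call $P$ *$(\delta,D)$-gapped* if $P=\operatorname{conv}V+\operatorname{cone}H$ for finite sets $V$ and $H$ such that:

- $V$ has diameter at most $D$, and $\|h\|\le D$ for all $h\in H$;
- each number $s_i(v)$, for $v\in V$, and each number $-\langle a_i,h\rangle$, for $h\in H$, is either $0$ or at least $\delta$.

We put $\kappa=(d+1)D/\delta\ge2$.

**Definition 2.** We call $P$ a *$\Delta$-small 0/1 polytope* if it is a polytope with vertices in $\{0,1\}^d$ and, before normalization, its constraints have integer right hand sides and integer coefficients in $[-\Delta,\Delta]$.

Such a polytope is $(1/(\Delta\sqrt d),\sqrt d)$-gapped, so we may take $\kappa=d(d+1)\Delta$.

**Lemma 1.** *Let $P$ be $(\delta,D)$-gapped. Suppose that $p\in P$, that $s_i(p)\le\sigma$ for all $i\in I$, and that $\kappa\sigma<D$. Then some $u\in P$ with $\|u-p\|\le\kappa\sigma$ has $s_i(u)=0$ for all $i\in I$.*

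*Proof.* By Carathéodory's theorem, $p=\sum_v\theta_vv+\sum_h\theta_hh$, where $\theta\ge0$ has at most $d+1$ nonzero entries and $\sum_v\theta_v=1$. Then
$$s_i(p)=\sum_v\theta_vs_i(v)+\sum_h\theta_h(-\langle a_i,h\rangle),$$
and every term is nonnegative. Call a generator *bad* if its term is positive for some $i\in I$. A bad generator has coefficient at most $\sigma/\delta$, so the bad coefficients sum to at most $\kappa\sigma/D<1$. Hence some $v$ with $\theta_v>0$ is not bad. Move the weight of the bad points to this $v$ and delete the bad directions. The result is the required $u$. ∎

### 2.2 Oracles

We access the constraints through an oracle with one of two properties. The first is Property 1 of Sonthalia and Gilbert with a linear function $\phi$.

**Property 1.** An *$(\alpha,R)$-oracle*, where $0<\alpha\le1$, returns at most $R$ constraints on input $x$. If $x\notin P$, one of them is violated by at least $\alpha\operatorname{dist}(x,P)$.

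**Property 2.** Let $P$ be a $\Delta$-small 0/1 polytope and let $0<\eta\le1/(8\kappa)$. An *$\eta$-coarse oracle* either returns a constraint that $x$ violates by at least $\eta$, or correctly asserts that $\operatorname{dist}(x,P)\le1/(8\kappa)$.

The next lemma shows how a most violated constraint provides both kinds of oracle.

**Lemma 2.** *If $P$ is a full-dimensional $(\delta,D)$-gapped polytope, then $\operatorname{dist}(x,P)\le\kappa\operatorname{viol}(x)$. If a nonempty face $F$ is described by adding the reverses of some constraints, then $\operatorname{dist}(x,F)\le2\kappa^2\operatorname{viol}(x)$, where $\operatorname{viol}$ refers to the enlarged system.*

*Proof.* The average $o$ of $d+1$ affinely independent vertices has $s_i(o)\ge\delta/(d+1)$ for all $i$. Let $t=(d+1)\operatorname{viol}(x)/\delta$. Then $p=(x+to)/(1+t)$ lies in $P$, and $\|x-p\|=t\|p-o\|\le\kappa\operatorname{viol}(x)$.

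The constraints defining $F$ have slack at most $\sigma=(1+\kappa)\operatorname{viol}(x)$ at $p$. We have $\operatorname{dist}(p,F)\le\kappa\sigma$, by Lemma 1 if $\kappa\sigma<D$ and trivially otherwise. Finally, $\kappa+\kappa(1+\kappa)\le2\kappa^2$. ∎

### 2.3 Projections

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $x^*$ minimize $f$ over $P$. The Bregman distance $B_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$ lies between $\frac\mu2\|u-x\|^2$ and $\frac L2\|u-x\|^2$.

The state of the method is a dual vector $z\ge0$, whose support is the set of *remembered* constraints. The iterate $x$ is determined by $\nabla f(x)=-\sum_iz_ia_i$. Define
$$g(z)=f(x)-\sum_iz_is_i(x),\qquad \operatorname{gap}(z)=f(x^*)-g(z).$$

A *projection* onto constraint $i$ maximizes $g$ over $z_i\ge0$. This is the Bregman projection with dual correction used by Sonthalia and Gilbert. The new state $(x^+,z^+)$ satisfies $s_i(x^+)\ge0$ and $z_i^+s_i(x^+)=0$. We call the projection *full* if $s_i(x^+)=0$. Otherwise $z_i^+=0$, and we call it a *drop*.

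**Lemma 3.** *For every $u\in\mathbb R^d$,*
$$f(u)-g(z)=B_f(u,x)+\sum_iz_is_i(u). \tag{2.1}$$
*In particular, $\operatorname{gap}(z)\ge\frac\mu2\|x-x^*\|^2$. Each projection lowers the gap by at least $\frac\mu2\|x^+-x\|^2$.*

*Proof.* The identity follows from $-\langle\nabla f(x),u-x\rangle=\sum_iz_i(s_i(x)-s_i(u))$. Taking $u=x^*$ gives the first bound. Taking $u=x^+$ gives $g(z^+)-g(z)=B_f(x^+,x)+z_is_i(x^+)$, which gives the second. ∎

## 3 Project and Forget: Strongly Convex Objectives

### 3.1 Algorithm

The original method does not prescribe the order of the projections within an iteration. We fix this order and change nothing else.

> **Algorithm 1 (one iteration of sorted Project and Forget).**
>
> 1. Form the list of the remembered constraints and those that the oracle returns at $x$.
> 2. Sort the list by decreasing $|s_i(x)|$.
> 3. Project once onto each constraint, in this order.
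> 4. Forget the constraints with $z_i=0$.

### 3.2 Convergence Analysis

**Theorem 1.** *Let $P$ be $(\delta,D)$-gapped. Run $T$ iterations of Algorithm 1 with an $(\alpha,R)$-oracle, from any state with at most $T$ remembered constraints. If $\gamma_t$ is the gap after $t$ iterations, then*
$$\gamma_T\le\gamma_0\exp\left(\frac{\gamma_0}{LD^2}-\frac{\mu\alpha^2\,T}{18(R+2)L\kappa^2}\right).$$
*If $P$ is a cone, with $b=0$ and $V=\{0\}$, the first term in the exponent can be omitted.*

The list never has more than $(R+1)T$ entries, so the bound on the number of projections is also independent of $m$. The dependence on $\delta$ cannot be avoided on any polytope.

**Proposition 1.** *Let $P$ be a polytope with at least two vertices, and let $\delta$ be the smallest positive slack of a vertex. There are an objective $f(x)=\frac12\|x-y\|^2$ and a state with $d+1$ remembered constraints and gap at most $\delta$, such that every sequence of at most $1/(8\delta)$ projections leaves a gap of at least $\delta/2$.*

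*Proof.* Choose a vertex $v$ and a constraint $j$ with $s_j(v)=\delta$. Let $I$ consist of $j$ and $d$ linearly independent constraints that are tight at $v$. Let $z$ be the indicator vector of $I$, and let $y=v+\sum_{i\in I}a_i$. Then $x=v$, and (2.1) with $u=v$ shows that the gap is at most $\delta$.

The sum $\sum_{i\in I}s_i$ is at least $\delta$ at every vertex, and hence at $x^*$. By (2.1), the gap is at least $\delta/2$ as long as $z_i\ge1/2$ on $I$. Each projection changes one multiplier by the length of its step, and the squared lengths sum to at most $2\delta$. By Cauchy–Schwarz, $1/(8\delta)$ steps have total length at most $1/2$. ∎

For example, consider Euclidean projection onto a full-dimensional polytope of diameter one, using most violated constraints. Start from the worst state with gap at most one and at most $d+1$ remembered constraints. The number of projections needed to bring the gap below half its value is between $1/(8\delta)$ and $\operatorname{poly}(d/\delta)$.

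## 4 Project and Forget: Linear Objectives

### 4.1 Algorithm

One can maximize $\langle c,x\rangle$ by projecting $Mc$ onto $P$ for large $M$ (Mangasarian, 1981). With large weights, however, the initial gap in Theorem 1 can be exponential. We therefore raise $M$ by repeated doubling, and double the dual variables along with it. In each phase $f(x)=\frac12\|x-Mc\|^2$, so $x=Mc-\sum_iz_ia_i$.

> **Algorithm 2 (Project, Forget and Double).** The input is $c\in\mathbb Z^d$.
>
> 1. Replace $c$ by $2^dc+(1,2,\dots,2^{d-1})$. Let $M$ be the largest integer power of two with $M\|c\|\le\sqrt d$. Set $z=0$ and $x=Mc$.
> 2. If a remembered constraint has slack at least $\eta$, select it. Otherwise, call the oracle and select the constraint it returns. If it returns none, go to step 4.
> 3. Project onto the selected constraint, and forget it if its multiplier is zero. Go to step 2.
> 4. If $M>2d$, output the integer vector nearest to $x$. Otherwise, double $M$, $z$ and $x$, and go to step 2.

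### 4.2 Convergence Analysis

**Theorem 2.** *Let $P$ be a $\Delta$-small 0/1 polytope with an $\eta$-coarse oracle. Algorithm 2 outputs a vertex maximizing $\langle c,x\rangle$ after*
$$O\!\left(d\,\eta^{-2}\bigl(d+\log(2+\|c\|_\infty)\bigr)\right)$$
*projections and oracle calls. It can be run in exact rational arithmetic, on numbers whose length is polynomial in this bound.*

For matchings, the routine of Padberg and Rao (1982) gives such an oracle. For stable sets in $t$-perfect graphs, a shortest odd cycle computation does. In both cases we first test the sign constraints and the other polynomially many explicit constraints. If these are violated by at most $\theta$, then $\max(x,0)/(1+2d\theta)$ satisfies them and is within $3d^{3/2}\theta$ of $x$. At that point, the routine finds the most violated odd set or odd cycle inequality. By Lemma 2, we can take $\theta$ and $\eta$ inverse polynomial in $d$.

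Eisenbrand et al. (2003) found maximum cardinality stable sets in $t$-perfect graphs without linear algebra. Theorem 2 does the same for weights written in binary.

## 5 Applications: Metric Constrained Problems

For a graph $G$ on $n$ vertices, $\mathrm{MET}(G)$ is the cone of vectors $x\ge0$ with $x_e\le\sum_{e'\in C\setminus e}x_{e'}$ for every cycle $C$ and every $e\in C$. Metric nearness asks for the minimizer $x^*$ of $\frac12\|x-y\|^2$ over this cone.

### 5.1 Planar Graphs

We use the oracle that returns the most violated sign constraint, together with the cycle inequality of largest deficit at $x_+=\max(x,0)$. It needs one all pairs shortest path computation.

**Corollary 1.** *If $G$ has no $K_5$ minor, then Algorithm 1, started from $z=0$, reaches $\|x-x^*\|\le\varepsilon\|y-x^*\|$ in $O(n^6\log(1/\varepsilon))$ iterations.*

*Proof.* Such a graph has $d\le3n$ edges, and $\mathrm{MET}(G)$ is generated by the incidence vectors of cuts (Seymour, 1981). The cone is therefore $(1/\sqrt n,\sqrt d)$-gapped, and $\kappa=O(n^2)$.

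Let $t$ be the largest normalized violation at $x$ of a returned constraint. Then $\|x-x_+\|\le\sqrt d\,t$. A positive deficit at $x_+$ is at least as large at $x$, so all deficits at $x_+$ are at most $\sqrt n\,t$. Thus $x_+$ is within $\sqrt{dn}\,t$ of its shortest path metric. Theorem 1 now applies with $R=2$ and $\alpha=1/(2\sqrt{dn})$. ∎

### 5.2 Complete Graphs

No such bound holds on $K_n$. Here we use the oracle of Sonthalia and Gilbert. For each edge that is longer than a shortest path between its ends, it returns the cycle formed by the edge and that path.

**Theorem 3.** *For every large $k$, there is a metric nearness instance on $K_n$, with $n=O(k^4)$ and entries in $[17,43]\cap4^{-k}\mathbb Z$, that has the following property. Run Project and Forget from $z=0$, with any order of the projections within each iteration. Then the gap is at least $2^{-k-3}$ throughout the first $2^k/(3n^2)$ iterations. Moreover, each of these iterations contains a projection that ends at distance at least $2^{-k-3}$ from $x^*$.*

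So the method can need $1/(\varepsilon\operatorname{poly}(n))$ iterations to reach gap $\varepsilon$, for $\varepsilon=2^{-\Omega(n^{1/4})}$. This is consistent with asymptotic linear convergence, which puts no bound on the initial phase.

## 6 Applications: General 0/1 Problems

We now replace the separation oracle by an algorithm for small weights. Let $X\subseteq\{0,1\}^d$ be nonempty, let $\Delta\ge1$ be an integer, and suppose that
$$\operatorname{conv}X=\{x\in\operatorname{aff}X:Ax\le b\}\quad\text{for some integer }A,b\text{ with all }|A_{ij}|\le\Delta. \tag{6.1}$$
We are not given $A$, $b$ or $\operatorname{aff}X$.

**Theorem 4.** *Suppose that we are given $d$, $\Delta$, and an oracle that returns a maximizer of $\langle w,\cdot\rangle$ over $X$ for every $w\in\mathbb Z^d$ with $\|w\|_\infty\le50d^3\Delta$. Then every $c\in\mathbb Q^d$ can be maximized over $X$ by a deterministic, strongly polynomial oracle algorithm. The numbers of oracle calls and arithmetic operations are polynomial in $d$ alone.*

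**Corollary 2.** *Consider a problem whose instances specify sets $X$ satisfying (6.1), with $d$ and $\Delta$ polynomial in the size of the instance. If it can be solved in polynomial time for integer weights written in unary, then it can be solved in strongly polynomial time for all rational weights.*

The knapsack problem shows that the bound on $\Delta$ cannot be dropped unless $\mathrm P=\mathrm{NP}$. Read in the other direction, the corollary says that, unless $\mathrm P=\mathrm{NP}$, a problem that is NP-hard only because of its large weights must have superpolynomial facet coefficients.

The proof of Theorem 4 exchanges the roles of vertices and constraints in Lemma 1. It uses the ellipsoid method in place of projections, so that the running time does not depend on $\Delta$. The size of the weights is close to optimal.

**Proposition 2.** *Let $k\ge4$, $N\ge2$ and $d=kN$. There are $\Delta=2^{\Theta(k)}$, a vector $c$, and a family of sets $X$ satisfying (6.1), with the following property. Every deterministic algorithm that maximizes $c$ on this family, using only integer queries with $\|w\|_\infty<\Delta/(k+1)$, makes at least $\frac12e^{N/k}$ queries in the worst case.*

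## 7 Conclusion and Future Work

The smallest positive vertex slack controls both the speed of Project and Forget and the precision that its oracle needs. When this slack is inverse polynomial, projections and doubling solve 0/1 linear programs exactly, and small weights are as hard as large ones. For metric nearness on complete graphs, the method can stall for superpolynomially long.

We have not optimized the polynomials, and we make no claim about practical speed. It remains open whether Theorem 1 holds without sorting, and how far the factor $d^3$ in Theorem 4 can be reduced.

## 8 Proofs

### 8.1 Proof of Theorem 1

**Step 1. The beginning of a sweep bounds the gap.**

Consider an iteration that starts at $x$. Let $j$ be the number of drops before the first full projection, or the length of the list if no projection is full. Let $(x',z')$ be the state after these $j$ drops. Let $\ell$ be the total length of these steps and of the first full projection, if there is one.

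Each of the first $j$ constraints is satisfied at a point within $\ell$ of $x$. The next constraint is tight at such a point, so it has $|s_i(x)|\le\ell$. By the sorting, the same holds for all later constraints.

It follows that no listed constraint is violated at $x$ by more than $\ell$, and that $s_i(x)\le\ell$ on the support of $z'$. By Property 1, some $p\in P$ has $\|p-x\|\le\ell/\alpha$. Hence $s_i(p)\le2\ell/\alpha$ on the support of $z'$.

If $2\kappa\ell/\alpha<D$, then Lemma 1 gives a point $u\in P$ that is tight on the support of $z'$ and satisfies
$$\|u-x'\|\le2\kappa\ell/\alpha+\ell/\alpha+\ell\le3\kappa\ell/\alpha.$$
By (2.1), $\operatorname{gap}(z')\le B_f(u,x')\le\frac92L\kappa^2\ell^2/\alpha^2$. If instead $2\kappa\ell/\alpha\ge D$, then $LD^2\le4L\kappa^2\ell^2/\alpha^2$. In both cases,
$$\min\{\operatorname{gap}(z'),LD^2\}\le\frac{9L\kappa^2\ell^2}{2\alpha^2}. \tag{8.1}$$

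**Step 2. Progress in one iteration.**

Write $j_t$ for the value of $j$ in iteration $t$. By Lemma 3 and Cauchy–Schwarz, the iteration lowers the gap by at least $\mu\ell^2/(2(j_t+1))$. Since $\gamma_t\le\operatorname{gap}(z')$, inequality (8.1) gives
$$\gamma_{t-1}-\gamma_t\ge\theta_t\min\{\gamma_t,LD^2\},\qquad\theta_t=\frac{\mu\alpha^2}{9L\kappa^2(j_t+1)}\le1.$$

We may assume that $\gamma_T>0$. Let $\Phi_t=\gamma_t/(LD^2)+\ln\gamma_t$. If $\gamma_t\ge LD^2$, the first term falls by at least $\theta_t$ in iteration $t$. Otherwise, the second falls by at least $\ln(1+\theta_t)\ge\theta_t/2$. Neither term increases, so $\Phi_t\le\Phi_{t-1}-\theta_t/2$.

**Step 3. There are few drops.**

Every drop removes a constraint that was either present at the start or supplied by the oracle. Thus $\sum_{t\le T}(j_t+1)\le(R+2)T$. By Cauchy–Schwarz, $\sum_{t\le T}1/(j_t+1)\ge T/(R+2)$. Summing the decrease of $\Phi$ proves the bound.

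In the conic case, we can scale $H$ by any positive factor. This scales $\delta$ and $D$ equally, so we may let $D\to\infty$ with $\kappa$ fixed. ∎

### 8.2 Proof of Theorem 2

After the perturbation, distinct 0/1 vectors have distinct integer values. The unique optimal vertex $v^*$ is also optimal for the original weights.

**Step 1. Every phase ends near a face.**

At the end of a phase, some $p\in P$ is within $1/(8\kappa)$ of $x$, and every remembered constraint has $s_i(x)<\eta\le1/(8\kappa)$. Lemma 1 with $\sigma=1/(4\kappa)$ gives a point $u\in P$ with
$$s_i(u)=0\ \text{ whenever }z_i>0,\qquad\|u-x\|<\tfrac12. \tag{8.2}$$

**Step 2. Every phase starts with gap at most $2d$.**

In the first phase $z=0$, and the gap is $\frac12\operatorname{dist}(Mc,P)^2\le2d$. After a doubling, apply (2.1) to the new state and the point $u$ of (8.2). The sum $\sum_i2z_is_i(u)$ is exactly zero, however large the multipliers are. So the new gap is at most
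$$\tfrac12\|u-2x\|^2\le\tfrac12(\sqrt d+1)^2\le2d.$$

**Step 3. Counting the steps.**

Each full projection moves $x$ by at least $\eta$. By Lemma 3, a phase contains at most $4d/\eta^2$ of them. A constraint becomes remembered only through a full projection, so over the whole run there are no more drops than full projections. There are $O(d+\log(2+\|c\|_\infty))$ phases. Each oracle call either leads to a projection or ends a phase.

**Step 4. The output is optimal.**

At the end of the last phase, let $F$ be the face on which all remembered constraints are tight. It contains $u$. Since $\|x\|\le2\sqrt d$, every vertex $v$ of $F$ satisfies
$$M\langle c,v^*-v\rangle=\langle x,v^*-v\rangle-\sum_iz_is_i(v^*)\le2d<M.$$
By integrality, $v=v^*$. Hence $u=v^*$, and (8.2) shows that $x$ rounds to $v^*$.

**Step 5. The numbers stay short.**

Store each constraint in its integer form $\langle\tilde a,x\rangle\le\tilde b$, with the corresponding multiplier $\tilde z$. A projection computes
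$$t=\max\left\{-\tilde z,\ \frac{\langle\tilde a,x\rangle-\tilde b}{\|\tilde a\|^2}\right\},$$
adds $t$ to $\tilde z$, and subtracts $t\tilde a$ from $x$. This multiplies a common denominator of the state by at most $d\Delta^2$. By Step 2 and Lemma 3, each step has length at most $2\sqrt d$. A doubling adds one bit. All lengths are therefore polynomial. Normalized slacks are compared with $\eta$ by squaring. ∎

### 8.3 Proof of Theorem 3

We obtain edge-disjoint triangles from arithmetic progressions, as Ruzsa and Szemerédi (1978) did. Bernstein et al. (2024) showed that prescribed shortest paths can force exponential growth in edge weights, and we use a similar effect. In this proof, slacks and multipliers refer to the unnormalized triangle inequalities.

**Step 1. The instance.**

Let $S=\{2^j,\,1-2^j:0\le j\le k\}$. Up to reversal, its nonconstant three-term progressions are
$$(0,2^j,2^{j+1})\quad\text{and}\quad(1,1-2^j,1-2^{j+1}),\qquad0\le j<k. \tag{8.3}$$
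Indeed, the two ends of a progression have the same parity. If they are even, they are nonnegative and their sum is a power of two, so one of them is $0$. The odd case follows from the symmetry $q\mapsto1-q$.

The product of the nonzero integers $|q'+q''-2q|$, over $q,q',q''\in S$, is $2^{O(k^4)}$. By Chebyshev's bound on the product of primes, some odd prime $p=O(k^4)$ divides none of them. In particular, the elements of $S$ are distinct modulo $p$. Let $\Gamma=\mathbb Z_p\times\mathbb Z_3$ and $\hat q=(q\bmod p,1)$.

The vertices are two copies of $\Gamma$, called *terminals* and *middles*, so $n=6p$. For $a\in\Gamma$ and $q\in S$:

- the edges from terminal $a$ to the middles $a\pm\hat q$ are *short* of class $q$;
- the edge between the terminals $a$ and $a+2\hat q$ is *long* of class $q$.

Let $T(a,q)$ be the triangle on the terminals $a$, $a+2\hat q$ and the middle $a+\hat q$. These triangles partition the short and long edges. Each one stands for the inequality that bounds its long edge.

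Consider a path of two short edges from $a$ to $a+2\hat q$. The $\mathbb Z_3$ coordinate forces its steps to be $+\hat q'$ and $+\hat q''$. The choice of $p$ then forces $q'+q''=2q$.

Define
$$t(q)=-\frac{\max(q,0)}{2^k},\qquad w(q)=\frac{q^2}{4^k}-3,\qquad\zeta(q)=t(q)-w(q)\in[1,3].$$
Let $y$ equal $20+w(q)\in[17,18]$ on short edges of class $q$. Let it equal $40+2t(q)+\zeta(q)\in[39,43]$ on long edges of class $q$, and $30$ on all other edges.

**Step 2. The first iteration is forced.**

Under $y$, a path of two short edges has length in $[34,36]$. Every other path with at least two edges has length at least $47$. So exactly the long edges exceed their shortest paths. Since $w$ is strictly convex, the oracle returns exactly the triangles $T(a,q)$.

These triangles are edge-disjoint and have deficits $3\zeta(q)$. In every order, the first iteration therefore gives them multipliers $\zeta(q)$. It ends at the point $x^1$ that equals $20+t(q)$ on short edges, $40+2t(q)$ on long edges, and $30$ elsewhere.

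**Step 3. The gap is now tiny.**

Put $\varepsilon=2^{-k}$. On each progression $(q',q,q'')$ in (8.3), we have $2t(q)-t(q')-t(q'')\le\varepsilon$. Hence lowering all long edges of $x^1$ by $\varepsilon$ gives a metric. There are at most $n^2/6$ long edges, so (2.1) at this metric gives
$$\gamma_1\le\frac{n^2}6\left(\frac{\varepsilon^2}2+3\varepsilon\right)\le n^2\varepsilon.$$
By Lemma 3, $\|x^1-x^*\|\le1/10$ for large $k$.

**Step 4. Some remembered triangle is slack at $x^*$.**

Let $\sigma$ be the largest slack at $x^*$ of a triangle $T(a,q)$. Let $20+\tau(q)$ be the average of $x^*$ over the short edges of class $q$. The average of $x^*$ over the long edges of class $q$ is at least $40+2\tau(q)-\sigma$.

If $q'+q''=2q$, that average is also at most $40+\tau(q')+\tau(q'')$. To see this, average the triangle inequalities through the middles $a+\hat q'$ and $a+\hat q''$ over all $a$. Therefore
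$$\tau(q'')-\tau(q')\ge2\bigl(\tau(q)-\tau(q')\bigr)-\sigma.$$

Iterate this along each of the two families in (8.3), and add the results. The initial terms $\tau(1)-\tau(0)$ and $\tau(0)-\tau(1)$ cancel, leaving
$$\tau(2^k)-\tau(0)+\tau(1-2^k)-\tau(1)\ge-2^{k+1}\sigma.$$
Since $|\tau(q)-t(q)|\le1/10$, the left side is at most $-1+\varepsilon+4/10\le-1/2$. So some remembered triangle $T$ has slack $\sigma\ge2^{-k-2}$ at $x^*$.

**Step 5. This triangle is forgotten slowly.**

A projection that changes the multiplier of $T$ by $\theta$ lowers the gap by at least $3\theta^2/2$. By Cauchy–Schwarz, $\nu\le2^k/(3n^2)$ further projections onto $T$ change the multiplier by at most $\sqrt{2\nu\gamma_1/3}<1/2$ in total. The multiplier thus stays above $1/2$, and (2.1) bounds the gap below by $\sigma/2$. Each of these projections is full, so it ends at distance at least $\sigma/\sqrt3$ from $x^*$. ∎

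### 8.4 Proof of Theorem 4

We need the following facts.

1. **Ellipsoid method** (Grötschel et al., 1988, Theorem 3.2.1). Given a separation oracle for a closed convex set $K\subseteq[-1,1]^d$ and a rational $\varepsilon>0$, one can find in oracle-polynomial time either a point that the oracle accepts, or an ellipsoid of volume less than $\varepsilon$ containing $K$.
2. **Optimization from membership** (Yudin and Nemirovskii; see Grötschel et al., 1988, Section 4.3). Suppose that a convex body $K$ is given by a membership oracle, an inscribed ball and an enclosing ball. For rational $c$ and $\varepsilon>0$, one can find in oracle-polynomial time a point within $\varepsilon$ of $K$ whose value is at least $\max_K\langle c,\cdot\rangle-\varepsilon$.
3. **Shortening weights** (Frank and Tardos, 1987). In strongly polynomial time, any $c\in\mathbb Q^d$ can be replaced by an integer vector with $O(d^3)$ bits per entry that orders $\{0,1\}^d$ in the same way.

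By Cramer's rule, every 0/1 polytope is defined by integer inequalities with coefficients of size at most $d!$. In particular, we may assume that $\Delta\le d!$.

Put $W=50d^3\Delta$ and $\eta=d/(2W)=1/(100d^2\Delta)$. To *query* a vector $w\in[-1,1]^d$, we round $Ww$ to the nearest integer vector and call the oracle. The answer $v\in X$ satisfies
$$\langle w,v\rangle\ge\max_X\langle w,\cdot\rangle-\eta. \tag{8.4}$$

**Step 1. A low-precision answer can certify an exact statement.**

Fix a point $p$. For nonempty $J\subseteq X$, define
$$\varphi_J(w)=\min_{v\in J}\langle w,p-v\rangle,\qquad\rho_J=\max_{\|w\|_\infty\le1}\varphi_J(w).$$
By the minimax theorem, $\rho_J$ is the $\ell_1$ distance from $p$ to $\operatorname{conv}J$. In the next lemma, $\rho_J$ may be exponentially smaller than the error $\eta$.

**Lemma 4.** *Suppose that $\|w\|_\infty\le1$, that $\varphi_J(w)\ge\rho_J/4>0$, and that $\max_X\langle w,\cdot\rangle\le\max_J\langle w,\cdot\rangle+\eta$. Then $p\notin\operatorname{conv}X$.*

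*Proof.* We may assume that $p\in\operatorname{aff}X$. Write $\beta_X$ and $\beta_J$ for the two maxima, and $A_j$ for the rows of $A$. By linear programming duality and Carathéodory's theorem, there is a vector $\lambda\ge0$ with at most $d$ nonzero entries such that
$$\beta_X-\langle w,x\rangle=\sum_j\lambda_j\bigl(b_j-\langle A_j,x\rangle\bigr)\qquad\text{for all }x\in\operatorname{aff}X.$$
Split the right side as $\sigma(x)+\sigma'(x)$, where $\sigma$ contains the terms with $\lambda_j\ge10\eta$. Both parts are nonnegative on $\operatorname{conv}X$. The linear part of $\sigma'$ has coefficients of size at most $10\eta d\Delta\le1/10$.

For $v\in J$, we have $\sigma(v)\le\beta_J-\langle w,v\rangle+\eta$. The slacks $b_j-\langle A_j,v\rangle$ are integers, so $\sigma(v)$ is either zero or at least $10\eta$. In both cases,
$$\sigma(v)\le\tfrac{10}9\bigl(\beta_J-\langle w,v\rangle\bigr). \tag{8.5}$$
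The additive error has become a multiplicative one.

Choose $q\in\operatorname{conv}J$ with $\|p-q\|_1=\rho_J$, and let $E=\beta_J-\langle w,q\rangle$. Averaging (8.5) gives $\sigma(q)\le\frac{10}9E$. Also $\varphi_J(w)+E=\langle w,p-q\rangle\le\rho_J$, so $E\le\rho_J$. Therefore
$$\begin{aligned}
\sigma(p)&=\sigma(q)-\langle w,p-q\rangle-\bigl(\sigma'(p)-\sigma'(q)\bigr)\\
&\le\tfrac{10}9E-\varphi_J(w)-E+\tfrac1{10}\rho_J\\
&\le\left(\tfrac19-\tfrac14+\tfrac1{10}\right)\rho_J<0.
\end{aligned}$$
Since $\sigma\ge0$ on $\operatorname{conv}X$, the lemma follows. ∎

**Step 2. We can decide membership in $\operatorname{conv}X$ exactly.**

Let $p$ be rational with common denominator $Q$. Reject it if it is outside $[0,1]^d$. Otherwise, start with $J$ consisting of any one answer of the oracle, and proceed in stages. Accept at once if $p$ ever enters $J$.

A stage begins by computing $\rho=\rho_J$ by linear programming. If $\rho=0$, we accept. Otherwise, we run the ellipsoid method with volume bound $(\rho/(4d))^d$, and treat each center $w$ as follows.

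- If $w\notin[-1,1]^d$, return a violated facet of the cube.
- Otherwise, query $w$ and add the answer to $J$. If now $\varphi_J(w)\ge\rho/4$, reject $p$.
- If not, some $v\in J$ has $\langle w,p-v\rangle<\rho/4$. Return the cut $\langle\,\cdot\,,p-v\rangle\ge\rho/4$.

A rejection is correct by Lemma 4 and (8.4), because $0<\varphi_J(w)\le\rho_J\le\rho$ at that moment.

Suppose that the stage ends without a decision. With the final $J$, all returned cuts are valid for
$$K=\{w\in[-1,1]^d:\varphi_J(w)\ge\rho/4\}.$$
So $K$ has volume less than $(\rho/(4d))^d$. The function $\varphi_J$ is $d$-Lipschitz in the $\ell_\infty$ norm. If $\rho_J\ge\rho/2$, then $K$ would contain a cube of side $\rho/(4d)$ with a maximizer of $\varphi_J$ as a corner. Hence $\rho_J<\rho/2$.

Initially $\rho_J\le d$. Whenever $\rho_J>0$, the point $p$ violates, by at least $1/Q$, an inequality for $\operatorname{conv}J$ with coefficients of size at most $d!$. Thus $\rho_J\ge1/(Q\,d!)$. There are therefore $O(d\log(2d)+\log Q)$ stages, and each takes time polynomial in $d$ and $\log Q$.

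**Step 3. We can find $\operatorname{aff}X$.**

Maintain a nonempty, affinely independent set $J\subseteq X$. Let $\Pi$ be the orthogonal projector onto the directions orthogonal to $\operatorname{aff}J$. Query the $2d$ vectors $\pm\Pi e_i$. We claim that if $\operatorname{aff}J\ne\operatorname{aff}X$, then some answer lies outside $\operatorname{aff}J$.

Choose a direction $h$ of $\operatorname{aff}X$ with $\Pi h=h$ and $\|h\|_1=1$, and an index $i$ with $|h_i|\ge1/d$. Let $o$ be the average of an affine basis of $X$. Each inequality in (6.1) is either tight on all of $\operatorname{aff}X$ or has slack at least $1/(d+1)$ at $o$. So both points $o\pm h/((d+1)\Delta)$ lie in $\operatorname{conv}X$.

The function $\langle\Pi e_i,\cdot\rangle$ therefore varies by at least $1/(d^2\Delta)>2\eta$ on $X$, and it is constant on $\operatorname{aff}J$. By (8.4), one of its two queries returns a point outside $\operatorname{aff}J$. We add that point to $J$ and repeat. After at most $d$ additions, $J$ is an affine basis of $X$.

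**Step 4. We can optimize.**

Apply Fact 3 to $c$, and then perturb it as in Algorithm 2. All data now have length polynomial in $d$. There is a unique optimum $v^*$, and every other point of $X$ is worse by at least $1$.

Let $r=\dim X$. If $r=0$, we are done. Otherwise, choose $r$ coordinates that parametrize $\operatorname{aff}X$. In these coordinates, $\operatorname{conv}X$ is a convex body in $[0,1]^r$. It contains the known simplex $\operatorname{conv}J$, and hence a known ball of radius $2^{-\operatorname{poly}(d)}$. Step 2 supplies a membership oracle.

Apply Fact 2 with $\varepsilon=2^{-\operatorname{poly}(d)}$. We obtain a point within $1/8$ of some $q\in\operatorname{conv}X$ whose value is within $1/4$ of the optimum. Every representation of $q$ as a convex combination of $X$ gives $v^*$ weight at least $3/4$. Rounding therefore recovers the chosen coordinates of $v^*$, and these determine $v^*$. ∎

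### 8.5 Proof of Proposition 2

**Step 1. A thin simplex.**

Let $Y\subseteq\{0,1\}^k$ consist of $0$ and the vectors $e_j+e_{j+1}+e_{j+3}$ for $1\le j\le k$, where $e_j=0$ for $j>k$. These vectors form a unit triangular Toeplitz matrix. The entries of its inverse are coefficients of
$$\frac1{1+t+t^3}=1-t+t^2-2t^3+3t^4-\cdots,$$
whose absolute values satisfy $u_j=u_{j-1}+u_{j-3}$. So the barycentric coordinates $\lambda_y(x)$, for $y\in Y$, are affine functions with integer coefficients. The largest absolute value $\Delta_0$ of a coefficient in their linear parts is at least $2$, and it is $2^{\Theta(k)}$.

Choose a variable $x_i$ at which this maximum occurs, and let $\xi_y$ be its coefficient in $\lambda_y$. Then $\sum_y\xi_y=0$ and $\sum_y\xi_yy=e_i$. Let $Y_1=\{y:\xi_y>0\}$ and $Y_0=Y\setminus Y_1$.

Dividing by $\sum_{y\in Y_1}\xi_y\ge\Delta_0$ shows that $\operatorname{conv}Y_0$ and $\operatorname{conv}Y_1$ are within $\ell_1$ distance $1/\Delta_0$. By integrality,
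$$\min_{Y_1}\langle w,\cdot\rangle\le\max_{Y_0}\langle w,\cdot\rangle\qquad\text{for all }w\in\mathbb Z^k\text{ with }\|w\|_\infty<\Delta_0. \tag{8.6}$$
Every 0/1 vector is the unique maximizer of some $\pm1$ weight vector. Hence (8.6) also shows that $2\le|Y_1|\le k$.

**Step 2. The family.**

Let $X_0=Y^N\setminus Y_1^N$. For each $v=(v_1,\dots,v_N)\in Y_1^N$, let $X_v=X_0\cup\{v\}$. For $x=(x^1,\dots,x^N)$, write $t_j=\sum_{y\in Y_0}\lambda_y(x^j)$. We claim that $\operatorname{conv}X_v$ is defined by
$$\lambda_y(x^j)\ge0,\qquad1-\lambda_{v_j}(x^j)\le t_1+\dots+t_N\qquad(y\in Y,\ 1\le j\le N).$$

These inequalities hold on $X_v$. Conversely, given a solution $x$, lay arcs of lengths $t_1,\dots,t_N$ consecutively around a circle of length one. Their union $U$ has measure $\min(1,\sum_jt_j)$. Extend the $j$th arc to a subset of $U$ of measure $1-\lambda_{v_j}(x^j)$.

Assign to block $j$ values in $Y_0$ on its arc, values in $Y_1\setminus\{v_j\}$ on the extension, and $v_j$ elsewhere. Do this so that each $y$ receives measure $\lambda_y(x^j)$. Points of $U$ then give elements of $X_0$, and all other points give $v$. The average over the circle is $x$, which proves the claim. Thus (6.1) holds with $\Delta=(k+1)\Delta_0$.

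**Step 3. The adversary.**

Let $c$ be the linear part of $-\sum_jt_j$. Its unique maximizer over $X_v$ is $v$. Answer every query with a maximizer over $X_0$.

Suppose that some block $v_j$ minimizes the corresponding block of the query over $Y_1$. By (8.6), that block can be replaced by an element of $Y_0$ without loss, so the answer is valid for $X_v$. Each query thus rules out at most a fraction $(1-1/k)^N\le e^{-N/k}$ of the candidates $v$.

There are at least four candidates. After fewer than $\frac12e^{N/k}$ queries, at least two remain consistent with all the answers, and they have different optima. ∎
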